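# Intermittent Private Information Retrieval with an Uncertain Markov Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In intermittent private information retrieval (PIR), a user retrieves one of $K$ messages at each time from $N$ non-colluding servers. The requests form a Markov chain, and only some of them must be kept perfectly private. Existing schemes that improve on ordinary PIR use the exact transition matrix. We suppose that the matrix is only known to lie in a class. For every class, every irreducible member of it and every $N\ge2$, we determine whether the download overhead can vanish as the last private request recedes. The answer is an algebraic condition on the eigenvalues. Where it holds, a single scheme has vanishing overhead, and finite total overhead per private request if $N\ge3$. Where it fails, the overhead is bounded away from zero at all times. If the class is an open set of positive transition matrices, however small, the optimal cost is exactly that of ordinary PIR forever. In contrast, one exactly known nonzero holding probability makes the overhead vanish. For $K\ge3$, neither a single server nor a concatenation of obfuscation and PIR can achieve this.

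## I. Introduction

Privacy mechanisms for correlated data rely on a statistical model. In location privacy, for instance, a user who hides one position must also control what later positions reveal about it, and the usual model for this dependence is a Markov chain. Its transition probabilities are rarely known exactly. We ask how much of the model the user has to know.

Private information retrieval [1] gives a precise measure of the cost of privacy. Sun and Jafar [2] showed that hiding which of $K$ messages is retrieved from $N$ servers costs

$$C(N,K)=1+N^{-1}+\cdots+N^{-K+1}$$

downloaded bits per desired bit. A retrieval without privacy costs $1$.

Ye and El Rouayheb [3] introduced intermittent PIR, in which only some requests need protection, so that the others may be served more cheaply. Their scheme obfuscates the request to a random set and runs PIR over that set. It extends the single-server ON-OFF privacy schemes of [4]. Related redaction mechanisms [5], [6] hide the initial state of an ergodic chain with a bounded expected number of erasures. All of these constructions compute their randomization from the exact model.

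Less is known when the model is uncertain. The leakage caused by a wrong model is bounded in [5], and classes of Markov chains are treated in [7] with positive leakage. An unknown chain can be stopped at an exactly stationary state [8], but the stopping time may reveal the starting state. Completeness of the transition counts for a fixed starting state is studied in [9], [10]. Our converse concerns a related question, namely which statistics have the same law from all starting states.

In this paper, we require perfect privacy for every transition matrix in a given class, and we obtain two main results. The first is an exact capacity result. If the class is an open set of positive transition matrices, then any view that hides the initial request is also independent of the current request of the stationary chain. The optimal cost is therefore $C(N,K)$ at all times, although the user has unlimited time to learn the chain. The same holds for open sets of chains on a known strongly connected graph with loops, of reversible chains on such a graph, and of random walks on a finite abelian group.

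The second result treats arbitrary classes. For an irreducible member and $N\ge2$, the overhead can vanish if and only if the identities among cycle probabilities that hold throughout the class distinguish the eigenvalue $1$ from the other eigenvalues. The scheme is not a concatenation. It starts from a release rule that is exactly private but has slightly negative probabilities, and it realizes them through decoy queries. We then interpret both results for location privacy.

*Organization:* Section II states the problem. Section III treats the canonical case of uncertain weights, and Section IV treats arbitrary classes. Section V discusses location privacy, and Section VI concludes.

*Notation:* We write $[K]=\{1,\dots,K\}$, $\mathbf 1$ for the all-ones column, $\mathbf e_a$ for a unit vector, and $D_h$ for the diagonal matrix with diagonal $h$. Dividing each row of a matrix $B$ by its sum gives $\langle B\rangle$. The stationary distribution of an irreducible matrix $P$ is the row vector $\pi$, with smallest entry $\pi_{\min}$. The positive and negative parts of $\sigma$ are $\sigma^+$ and $\sigma^-$.

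## II. Problem Formulation

We use the model of [3] with $N,K\ge2$. At each time $t=0,1,\dots$, every server stores fresh messages $W_1,\dots,W_K$. They are independent, uniform on $\{0,1\}^L$, and independent of the requests and queries. The requests $X^{(t)}\in[K]$ form a Markov chain with transition matrix $P$ and an initial distribution of full support.

The privacy status $S^{(t)}\in\{0,1\}$ is a public parameter, with $S^{(0)}=1$. Let $\mathcal P_t=\{j\le t:S^{(j)}=1\}$ and $\tau(t)=\max\mathcal P_t$.

The user sends a discrete query $Q_i^{(t)}$ to server $i$. It may depend on the requests and statuses up to time $t$, and on private randomness that can be kept over time. The answer $A_i^{(t)}$ is a function of the query and the current messages. Its length $\ell_i^{(t)}$ in bits is a function of the query. The *view* of server $i$ is $V_i^{(t)}=(Q_i^{(0)},\dots,Q_i^{(t)})$.

The user knows a class $\mathcal M$ of stochastic matrices that contains $P$. A *scheme for $\mathcal M$* may depend on $\mathcal M$ but not on $P$. For every $P\in\mathcal M$, the user must decode $W_{X^{(t)}}$ without error, and

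$$I\big(X^{(\mathcal P_t)};Q_i^{(t)}\,\big|\,V_i^{(t-1)}\big)=0\qquad\text{for all }i,t. \tag{1}$$

The download cost is $\alpha^{(t)}(P)=\sum_i\mathbb E[\ell_i^{(t)}]/L$, and the *overhead* is $\alpha^{(t)}(P)-1$. The problem of [3] is the case $\mathcal M=\{P\}$.

We record two consequences. First, (1) and the chain rule give

$$I\big(X^{(0)};V_i^{(t)}\big)=0. \tag{2}$$

The cost therefore does not depend on the initial distribution. In all converse proofs for an irreducible $P$, we take $X^{(0)}\sim\pi$.

Second, fix a request $x$ and queries that occur with it. For $\mathcal J\subseteq[K]\setminus\{x\}$, decodability gives $H(A_{1:N}|W_{\mathcal J})=L+H(A_{1:N}|W_{\mathcal J},W_x)$. Hence, as in [2],

$$\sum_i H(A_i|W_{\mathcal J})\ \ge\ L+\frac1N\sum_i H(A_i|W_{\mathcal J},W_x). \tag{3}$$

## III. Canonical Case: Uncertain Weights

Suppose that the structure of the chain is known but its weights are only approximately known. Let $\mathcal L$ be one of the following real linear spaces of $K\times K$ matrices.

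- **(G)** All matrices supported on a fixed strongly connected directed graph with a loop at every vertex. The complete graph gives all matrices.
- **(R)** All symmetric matrices supported on a fixed connected undirected graph with a loop at every vertex.
- **(T)** All matrices $B_{ab}=c(b-a)$, where $[K]$ is identified with an abelian group and $c$ is supported on a fixed generating set.

Let $\mathcal O$ be a nonempty open subset of $\mathcal L$ whose members are positive on the allowed entries.

**Theorem 1.** *Suppose that $\mathcal M$ contains $\langle B\rangle$ for all $B\in\mathcal O$, and let $P$ be any of these matrices. For every scheme for $\mathcal M$, every status sequence and every $t$, the stationary chain satisfies*

$$I\big(X^{(t)};V_i^{(t)}\big)=0\qquad\text{for all }i. \tag{4}$$

*Consequently, the minimum of $\alpha^{(t)}(P)$ over all schemes for $\mathcal M$ is $C(N,K)$.*

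*Example.* Let $N=K=2$ and

$$P=\begin{bmatrix}1-a&a\\ b&1-b\end{bmatrix},\qquad 0<a,b<1. \tag{5}$$

For known $(a,b)$, the cost evaluated in [3] falls geometrically from $3/2$ to $1$. If $(a,b)$ is only known to lie in a small disc, the optimal cost stays at $3/2$.

The theorem does not say that a private view is independent of the whole trajectory. The following statistics, which we use again in Section IV, are private for every chain.

*Example (tours).* Starting from $s$, wait until the chain reaches $s+1$, then until it reaches $s+2$, and so on modulo $K$. Call each of these pieces a *leg*, and group them into *tours* of $K$ legs. A leg may be infinite.

By the strong Markov property, the trajectory can be assembled from independent legs $\xi_{j,a}$, where $\xi_{j,a}$ is the leg of tour $j$ that starts at $a$. Their laws do not depend on $s$, which only fixes their order within a tour. Thus the completion times of the tours, together with the transition counts at those times, have a joint law that does not depend on $s$. For an irreducible chain, these statistics even estimate $P$ consistently.

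### A. Path matrices

For a nonnegative integer matrix $n$ and a matrix of variables $M$, put

$$M^{[n]}=\prod_{a,b}M_{ab}^{\,n_{ab}},\qquad \operatorname{div}n=\sum_{a,b}n_{ab}(\mathbf e_a-\mathbf e_b).$$

We call $\operatorname{div}n$ the *divergence* of the monomial $M^{[n]}$. The matrix $n(x)$ of transition counts of a path $x$ from $s$ to $y$ has divergence $\mathbf e_s-\mathbf e_y$.

A polynomial matrix $\Phi(M)$ is *covariant of degree $t$* if every monomial of its $(s,y)$ entry has degree $t$ and divergence $\mathbf e_s-\mathbf e_y$. Equivalently,

$$\Phi(cD^{-1}MD)=c^tD^{-1}\Phi(M)D \tag{6}$$

for all scalars $c$ and invertible diagonal matrices $D$.

A real function $\phi$ on paths with $t$ steps has the *path matrix*

$$\Phi_\phi(M)_{sy}=\sum_{x:\ x_0=s,\ x_t=y}\phi(x)\,M^{[n(x)]},$$

which is covariant of degree $t$.

Now let $\phi(x)$ be the probability that $V_i^{(t)}=v$ given the requests $x$, and call its path matrix $\Phi_{i,v}$. The function $\phi$ does not depend on the transition matrix. Under a transition matrix $R$,

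$$\Phi_{i,v}(R)_{sy}=\mathbb P\{V_i^{(t)}=v,\ X^{(t)}=y\mid X^{(0)}=s\}.$$

Thus (2) says that

$$\Phi_{i,v}(R)\mathbf 1\ \text{ is a multiple of }\mathbf 1\text{ for every }R\in\mathcal M. \tag{7}$$

### B. Proof of Theorem 1

If $Mh=\mu h$, where $\mu\ne0$ and $h$ has no zero entry, then

$$M_h=\mu^{-1}D_h^{-1}MD_h$$

has unit row sums. This is Doob's transform. We apply it to all eigenvectors, including those for which it has negative or complex entries.

**Lemma 1.** *Every $M$ in some nonempty open subset of $\mathcal L$ has a basis of eigenvectors $h$ such that $M_h$ is defined and equals $\langle B\rangle$ for some $B$ in the complex span of $\mathcal L$.*

*Proof.* In case (T), take the characters of the group and $B=D_h^{-1}MD_h$. Each eigenvalue is a nonzero linear form in $c$, so all of them are nonzero on a nonempty open set.

In cases (G) and (R), take $B=D_hMD_h$. On a small ball in $\mathcal L$ around $\operatorname{diag}(1,\dots,K)$, the eigenvalues are simple and nonzero. The $y$-th eigenvector, normalized by $h_y=1$, is analytic on this ball.

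No entry $h_x$ vanishes identically. To see this, add small weights to the diagonal matrix along one simple path from $x$ to $y$, in both directions in case (R). If $h_x=0$, the eigenvector equations along the path force $h_y=0$, a contradiction. The product of all entries of all the eigenvectors is therefore nonzero on a nonempty open set. ∎

Fix $\Phi=\Phi_{i,v}$. By (7), the entries of $\Phi(\langle B\rangle)\mathbf 1$ are equal for $B\in\mathcal O$. They are rational functions of $B$, so they are equal for every $B$ with nonzero row sums in the complex span of $\mathcal L$.

Take $M$ and $h$ as in Lemma 1. By (6),

$$\Phi(M_h)\mathbf 1=\mu^{-t}D_h^{-1}\Phi(M)h,$$

so $\Phi(M)h$ is a multiple of $h$. Since these vectors form a basis,

$$\Phi(M)M=M\Phi(M). \tag{8}$$

This polynomial identity holds on an open subset of $\mathcal L$, and hence on all of $\mathcal L$.

In cases (G) and (T), $P\in\mathcal L$. In case (R), $P=D^{-1}B$ for a positive diagonal $D$, and $P$ is diagonally similar to $D^{-1/2}BD^{-1/2}\in\mathcal L$. In every case, (6) and (8) show that $\Phi(P)$ commutes with $P$.

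The row vector $\pi\Phi(P)$ is therefore fixed by $P$, and by irreducibility it is a multiple of $\pi$. Its entries are $\mathbb P\{V_i^{(t)}=v,\ X^{(t)}=y\}$, which proves (4).

The cost bound now follows from the recursion of [2]. Put

$$d_k=\frac1L\sum_iH\big(A_i^{(t)}\,\big|\,Q_i^{(t)},W_1,\dots,W_k\big).$$

By (4), conditioning on $X^{(t)}=k+1$ does not change the law of any single query. Averaging (3) with $\mathcal J=[k]$ under this conditioning gives $d_k\ge1+d_{k+1}/N$ for $0\le k<K$. Hence $\alpha^{(t)}(P)\ge d_0\ge C(N,K)$. Independent runs of the scheme of [2] attain equality. ∎

## IV. General Case: Arbitrary Classes

The preceding proof exchanged the eigenvalue $1$ with the other eigenvalues. We now describe the knowledge that prevents this exchange.

A *relation* of $\mathcal M$ is a real homogeneous polynomial $f(M,\lambda)$ such that

1. every monomial $M^{[n]}\lambda^j$ of $f$ has $\operatorname{div}n=0$, and
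2. $f(R,1)=0$ for all $R\in\mathcal M$.

A monomial of divergence zero is a product of cycles. A relation is thus an identity among cycle probabilities that the user knows exactly, made homogeneous by $\lambda$. For $P\in\mathcal M$, let

$$\Lambda(P)=\{\mu\in\mathbb C:\ f(P,\mu)=0\text{ for every relation }f\text{ of }\mathcal M\}.$$

This set contains $1$. It consists of eigenvalues of $P$, because $\det(\lambda I-M)$ is always a relation. We call $P\in\mathcal M$ *anchored* if it is irreducible and $\Lambda(P)=\{1\}$.

**Theorem 2.** *Let $N\ge2$, and let $\mathcal M$ be any class of stochastic matrices.*

*(a) If $P\in\mathcal M$ is irreducible and not anchored, then every scheme for $\mathcal M$ satisfies*

$$\alpha^{(t)}(P)\ge1+\frac{\pi_{\min}}{2N}$$

*for every status sequence and every $t$. If $|\Lambda(P)|=K$, then $\alpha^{(t)}(P)\ge C(N,K)$.*

*(b) There is one scheme for $\mathcal M$ such that, for every anchored $P$, every status sequence and every $t$,*

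$$\alpha^{(t)}(P)\le1+c\,\big(t-\tau(t)+1\big)^{-r}.$$

*Here $r=1/4$ if $N=2$ and $r=4/3$ if $N\ge3$. The finite constant $c$ depends on $P$ and $\mathcal M$.*

In particular, with three servers the total overhead per private request is finite at every anchored $P$. It is infinite at every other irreducible $P$, already for a single private request.

**Corollary 1.** *Let $0<p<1$ and $\mathcal M_p=\{P\text{ stochastic}:P_{11}=p\}$. Every irreducible member of $\mathcal M_p$ is anchored. More generally, suppose that a homogeneous polynomial of positive degree, with all monomials of divergence zero, is a nonzero constant on $\mathcal M$. Then every irreducible aperiodic member of $\mathcal M$ is anchored.*

*Proof.* If the polynomial $q$ has degree $j$ and value $q_0\ne0$, then $f=q(M)-q_0\lambda^j$ is a relation, and $f(P,\mu)=q_0(1-\mu^j)$. For an eigenvalue $\mu\ne1$, this is nonzero if $j=1$ or if $P$ is aperiodic. ∎

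Thus an exactly known nonzero trace or determinant also suffices for ergodic chains. The architecture of [3] cannot make full use of such knowledge, as the next proposition shows. Its proof is in Appendix B.

**Proposition 1.** *Let $K\ge3$. Let a random set $U\ni X^{(t)}$ be generated from the requests up to time $t$ by a rule that does not depend on $P$. If $U$ is independent of $X^{(0)}$ for all $P\in\mathcal M_p$, then $U\supseteq\{2,\dots,K\}$ almost surely. Hence, at every time, a concatenation of obfuscation and PIR for $\mathcal M_p$ costs at least $C(N,K-1)$, and a single-server scheme costs at least $K-1$.*

*Example.* For $K=2$, the set $\Lambda(P)$ has one or two elements, so the optimal limiting cost is either $1$ or $1+1/N$. For the chain (5), it is $1$ if the user knows $a$ exactly, or $a+b$ exactly. If the user knows only that $a=b$, it is $1+1/N$, by case (T) of Theorem 1.

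### A. Converse

We first show that a cheap retrieval exposes the current request to the servers.

**Lemma 2.** *Let $Z$ be a complex random variable with $|Z|\le1$ and $\mathbb E[Z\mid Q_i^{(t)}]=0$ for all $i$. Then*

$$\alpha^{(t)}\ge1+\frac1{2N}\sum_y\Big|\mathbb E\big[Z\,\mathbb 1\{X^{(t)}=y\}\big]\Big|.$$

*Proof.* Fix the queries and the request $x$. Put $\bar H=\sum_iH(A_i)/L$ and $\iota(y)=\sum_iI(A_i;W_y)/L$. Independence of the messages gives $\sum_y\iota(y)\le\bar H$. Inequality (3) with $\mathcal J=\emptyset$ gives $\bar H\ge1$ and $\bar H-\iota(x)\le N(\bar H-1)$. Hence both $\sum_{y\ne x}\iota(y)$ and $|1-\iota(x)|$ are at most $N(\bar H-1)$, so

$$\sum_y\big|\mathbb 1\{x=y\}-\iota(y)\big|\le2N(\bar H-1).$$

Now let the queries and the request be random. Each $\iota(y)$ is a sum of bounded functions of single queries, so $\mathbb E[Z\iota(y)]=0$. The claim follows from $|Z|\le1$ and $\mathbb E\bar H\le\alpha^{(t)}$. ∎

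*Proof of Theorem 2(a).* Let $\mu\in\Lambda(P)\setminus\{1\}$. Form a matrix $\Gamma(M,\lambda)$ with $K$ columns by stacking $\lambda I-M$ and all the matrices $(\lambda I-M)\Phi_{i,v}(M)$. By (7), $\Gamma(R,1)\mathbf 1=0$ for $R\in\mathcal M$. Every $K\times K$ minor of $\Gamma$ therefore vanishes at $(R,1)$.

Consider a minor whose rows have indices $s_1,\dots,s_K$ within their blocks. It is homogeneous, and all its monomials have divergence $\sum_k(\mathbf e_{s_k}-\mathbf e_k)$. For each $k$, choose a path from $k$ to $s_k$ of positive probability under $P$. Multiplying the minor by the monomials of these paths gives a relation. Hence the minor vanishes at $(P,\mu)$.

It follows that $\Gamma(P,\mu)h=0$ for some $h$ with $\max_y|h_y|=1$. Thus $Ph=\mu h$ and $(\mu I-P)\Phi_{i,v}(P)h=0$. Multiplying the latter by $\pi$ and dividing by $\mu-1$ gives

$$\pi\,\Phi_{i,v}(P)\,h=0\qquad\text{for all }i,v. \tag{9}$$

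This says that $Z=h_{X^{(t)}}$ has conditional mean zero given each server's view. By Lemma 2, the overhead is at least $\sum_y\pi_y|h_y|/(2N)\ge\pi_{\min}/(2N)$.

If $|\Lambda(P)|=K$, then (9) holds for $K-1$ eigenvectors with distinct eigenvalues different from $1$. They span $\{h:\pi h=0\}$, so $\pi\Phi_{i,v}(P)$ is a multiple of $\pi$. This is (4), and the bound $C(N,K)$ follows as before. ∎

### B. A private release rule with signed probabilities

For part (b), we may assume that an anchored matrix exists. Suppose that the user observes a path $x$ and then, with probability $\theta(x)$, starts revealing the requests. This is private when $\Phi_\theta(R)$ has identical rows. We construct such a $\theta$ by allowing small negative values. The first step turns relations into a matrix with identical rows.

**Lemma 3.** *There are a real covariant matrix $E(M)$, of some degree $d$, and a real polynomial $\gamma(M)$ such that*

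1. *$E(R)$ has identical rows for every $R\in\mathcal M$;*
2. *$E(R)\mathbf 1=\gamma(R)\mathbf 1$ for every stochastic $R$;*
3. *$\gamma(P)>0$ for every anchored $P$.*

*Proof.* For a relation $f=\sum_jf_j(M)\lambda^j$, let $F(M)=\sum_jf_j(M)M^j$, and let $E_f$ be the adjugate of $F$. By (6), $E_f$ is covariant, of some degree $d_f$.

For $R\in\mathcal M$ we have $F(R)\mathbf 1=0$. If $F(R)$ has rank $K-1$, the columns of $E_f(R)$ lie in its kernel, which is spanned by $\mathbf 1$. Otherwise $E_f(R)=0$. In both cases the rows are identical.

For any stochastic $R$, triangularize $R$ with first basis vector $\mathbf 1$ and diagonal $1,\mu_2,\dots,\mu_K$. This shows that

$$E_f(R)\mathbf 1=\gamma_f(R)\mathbf 1,\qquad \gamma_f(R)=\prod_{k\ge2}f(R,\mu_k),$$

where the polynomial $\gamma_f$ is the first row sum of $E_f$.

Let $P$ be anchored. For each eigenvalue $\mu\ne1$, there is a relation that is nonzero at $(P,\mu)$. These relations can be given a common degree. If $0$ is an eigenvalue, multiply its relation by a high power of the monomial of a cycle of positive probability under $P$. Multiply the others by powers of $\lambda$. A generic real linear combination $f$ is then nonzero at all these points. Since the eigenvalue $1$ is simple, $\gamma_f(P)\ne0$.

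By Hilbert's basis theorem, finitely many of the $\gamma_f$ have the same common zeros as all of them. Summing over this finite family, with $d\ge2\max d_f$, take

$$E=\sum_fE_f(M)^2M^{d-2d_f},\qquad\gamma=\sum_f\gamma_f^2.\qquad∎$$

The coefficients of $E$ have arbitrary signs. Multiplying by the path matrix of a smooth cutoff makes them almost nonnegative. This yields the next lemma, which is proved in Appendix A.

**Lemma 4.** *Fix an integer $k\ge1$. For all sufficiently large $g$, there are a function $\theta_g$ on paths with $g$ steps and a set $\mathcal F_g$ of such paths with the following properties.*

1. *For every $R\in\mathcal M$, the matrix $\Phi_{\theta_g}(R)$ has identical rows, and the probability $p_g(R)$ of $\mathcal F_g$ does not depend on the starting state.*
2. *We have $-g^{-k}\le\theta_g\le1$ everywhere, and $\theta_g\ge3/4$ on $\mathcal F_g$.*
3. *For every anchored $P$, $p_g(P)\to1$ as $g\to\infty$.*

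### C. Decoy scheme

Fix $k=4K^2+10$, and choose $g_0\ge2K$ such that Lemma 4 applies to all $g\ge g_0$.

A *round of order $g$* consists of a *gap* of $G=g^2$ times followed by a *block* of $\ell\le g^4$ times. It serves the requests of the block, using a *direct* server and a *backup* server. Number its requests $x_0,x_1,\dots$, so that the block is $x_G,\dots,x_{G+\ell-1}$.

*Weights.* Cut $(x_0,\dots,x_G)$ into $g$ consecutive paths with $g$ steps each. Let $\vartheta_1,\dots,\vartheta_g$ be the values of $\theta_g$ on them, and let $J$ be the number of them that lie in $\mathcal F_g$. Put $\eta=g^{-4}$ and

$$\sigma=(1-\eta)\Big(1-\prod_{j=1}^g(1-\vartheta_j)\Big),\qquad \rho=(1-\eta)(1-2^{-J}).$$

The product lies between $0$ and $4^{-J}(1+2g^{1-k})$. Hence

$$\sigma\le1-\eta,\qquad \rho\le\sigma^+,\qquad \sigma^-\le2g^{1-k}\le\frac{\eta}{K\ell^{K^2+1}}. \tag{10}$$

With $\Theta=\Phi_{\theta_g}$, telescoping the product gives

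$$\Phi_\sigma=(1-\eta)\sum_{j=1}^g(M^g-\Theta)^{j-1}\,\Theta\,M^{g(g-j)}.$$

For $R\in\mathcal M$, the columns of $\Theta(R)$ are multiples of $\mathbf 1$, and $R^g-\Theta(R)$ maps $\mathbf 1$ to a multiple of $\mathbf 1$. Therefore $\Phi_\sigma(R)$ has identical rows.

*Modes.* At time $G$, the user chooses a mode for the block.

- *Honest*, with probability $\sigma^+$. The direct server is asked for the desired message at each time.
- *Decoy*, with probability $\eta-\sigma^-$. The direct server is asked for messages $z_0,\dots,z_{\ell-1}$, chosen as described below.
- *Silent*, with probability $1-\eta-\sigma$. The direct server is asked for nothing.

In honest mode, the backup server is *dismissed* with conditional probability $\rho/\sigma^+$, and it then sends nothing. In all other cases it sends all $K$ messages at each time of the block. Retrieval is always correct. The cost per time is $1$ after a dismissal and at most $K+1$ otherwise.

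*Decoys.* The decoys will have a fixed distribution from which the negative part of $\sigma$ has been subtracted. Say that two paths have the same *type* if they have the same first state and transition counts. They then have the same last state and the same probability. Let $\mathcal T(z)$ be the set of paths of the type of $z$.

We use a mixture over types, as in universal coding [11]. Choose $u$ uniformly from $\{0,\dots,\ell-1\}$, then a uniform type of paths with $u$ steps, and then a uniform path of that type. Pad it with the symbol $1$ to $\ell$ symbols. Let $\kappa(z)$ be the probability that the result begins with $z=(z_0,\dots,z_u)$. There are at most $K\ell^{K^2}$ types of each length, so

$$\kappa(z)\ge\frac1{K\ell^{K^2+1}\,|\mathcal T(z)|}. \tag{11}$$

For such a $z$ and a type class $\mathcal T$ of paths with $G+u$ steps, define

$$\beta(z,\mathcal T)=\sum_{x\in\mathcal T}\Big(\eta\,\kappa(z)-\sigma^-(x_0,\dots,x_G)\,\mathbb 1\{(x_G,\dots,x_{G+u})=z\}\Big). \tag{12}$$

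If a path in $\mathcal T$ ends with $z$, replacing this ending by any member of $\mathcal T(z)$ gives a path in $\mathcal T$, and all the paths so obtained are distinct. Hence at most $|\mathcal T|/|\mathcal T(z)|$ paths in $\mathcal T$ end with $z$. By (10) and (11), $\beta(z,\mathcal T)\ge0$.

In decoy mode, at time $G+u$, the user finds the class $\mathcal T$ of $(x_0,\dots,x_{G+u})$ and draws $z_u$ with probability proportional to $\beta((z_0,\dots,z_u),\mathcal T)$. If all these weights vanish, the choice is arbitrary. This rule is causal and does not use $P$.

**Lemma 5.** *For every $R\in\mathcal M$, the law of the direct server's queries in a round does not depend on $x_0$. The same is true of the backup server. For anchored $P$ and all sufficiently large $g$, the dismissal probability is at least $1-2g^{-4}$.*

*Proof.* Condition on $x_0=s$. For a class $\mathcal T$ starting at $s$, let $R^{[\mathcal T]}$ be the probability of each of its paths. We claim that

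$$\mathbb P\{\text{decoy},\ \text{first decoys}=z,\ (x_0,\dots,x_{G+u})\in\mathcal T\}=\beta(z,\mathcal T)\,R^{[\mathcal T]}. \tag{13}$$

We use induction on $u$. By the drawing rule, it suffices to show that the same event with $z_u$ unspecified has probability $R^{[\mathcal T]}\sum_{z_u}\beta(z,\mathcal T)$.

For $u=0$, that probability is $R^{[\mathcal T]}\sum_{x\in\mathcal T}(\eta-\sigma^-(x))$, as required. For $u\ge1$, deleting the last step maps $\mathcal T$ bijectively onto a union of type classes $\mathcal T'$, one for each possible penultimate state. By induction and the Markov property, the probability is

$$R^{[\mathcal T]}\sum_{\mathcal T'}\beta\big((z_0,\dots,z_{u-1}),\mathcal T'\big).$$

By (12), the last sum equals $\sum_{z_u}\beta(z,\mathcal T)$. This proves (13).

Now take $u=\ell-1$, sum (13) over $\mathcal T$, and add the honest mode. The direct server sees $z\in[K]^\ell$ with probability

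$$\eta\kappa(z)+\mathbb E\big[(\sigma^+-\sigma^-)\,\mathbb 1\{\text{block}=z\}\big]=\eta\kappa(z)+\Phi_\sigma(R)_{sz_0}\,R^{[n(z)]}.$$

This does not depend on $s$, and silence has the complementary probability.

The backup server sees only whether it was dismissed. By Lemma 4 and the Markov property, $J$ is binomial with parameters $g$ and $p_g(R)$ for every $s$. The dismissal probability is therefore

$$\mathbb E\rho=(1-\eta)\big(1-(1-p_g(R)/2)^g\big).$$

It does not depend on $s$, and the last claim follows from $p_g(P)\to1$. ∎

### D. Scheduling the rounds

We now prove Theorem 2(b). Suppose first that only time $0$ is private. Each round uses fresh randomness.

*Three or more servers.* Divide time into consecutive intervals $I_g$ of length $g^2$, for $g\ge g_0$. Round $g$ has gap $I_g$ and block $I_{g+1}$. Its direct server is server 1 or 2, according to the parity of $g$. Server 3 is the backup, and it sends all messages during $I_{g_0}$. Any other servers are idle.

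For anchored $P$, the overhead in $I_{g+1}$ is $O(g^{-4})$ by Lemma 5. Times in this interval have order $g^3$, which gives $r=4/3$.

*Two servers.* Divide time into epochs of length $g^3$, for $g\ge g_0$. Split epoch $g$ into $g$ slots of length $g^2$, and choose one slot uniformly and independently as the gap of round $g$. The block of this round lasts until the next gap, and the round is omitted if the block is empty. The block has length at most $g^3+(g+1)^3\le g^4$. Server 1 is direct. Server 2 is the backup, and it also sends all messages at every time outside the blocks.

A time in epoch $g>g_0$ lies in a gap with probability $1/g$. Otherwise it lies in the block of round $g-1$ or $g$. For anchored $P$, its overhead is therefore $O(1/g)$. Such times have order $g^4$, which gives $r=1/4$.

*Privacy.* Fix $R\in\mathcal M$ and condition on the schedule, which is independent of the requests. Consider a server and a round in which it takes part. All its queries before the block are determined by the requests up to the first time of the gap and by the randomness of earlier rounds. For server 3, this holds because the preceding dismissal is decided at that first time.

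By Lemma 5 and the Markov property, the server's queries in the block are independent of these requests and earlier queries. By induction over the rounds, its entire view is independent of $X^{(0)}$.

For a general status sequence, restart the scheme at every private time. The queries to server $i$ from time $\tau(t)$ to time $t$ are then independent of the pair formed by the requests up to $\tau(t)$ and that server's earlier queries. This implies (1). The cost bounds hold with $t-\tau(t)$ in place of $t$. ∎

## V. Application to Location Privacy

Let $X^{(t)}$ be the user's location, and let the servers be providers of location-dependent content. Case (G) describes a known road map with uncertain turning and stopping probabilities. Case (R) describes reversible movement. Case (T) includes a walk on a periodic grid with a few uncertain direction probabilities.

*Other mechanisms.* The proof of (4) uses only (2), so it applies to any mechanism that causally releases perturbed, obfuscated or redacted locations. Under the uncertainty of Theorem 1, perfect privacy of the first location makes the output independent of the current location of the stationary chain. In particular, a causal redaction mechanism must erase every location.

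*Training data.* A user may hold earlier mobility data that the providers have not seen. The next proposition, proved in Appendix C, shows that a finite amount of such data does not make the overhead vanish.

**Proposition 2.** *In case (G) or (R) of Theorem 1, give the user $m$ private, independent sample transitions of the true chain from prescribed states, independent of the requests. Suppose that $Ph=\mu h$, where $\mu\notin\{0,1\}$, $h$ has no zero entry, and $\max_a|h_a|=1$. Then every scheme for $\mathcal M$ satisfies, for all $t$,*

$$\alpha^{(t)}(P)\ge1+\frac{\pi_{\min}}{2N}\Big(|\mu|\min_a|h_a|\Big)^m.$$

*Number of providers.* Suppose that the user knows only the probability $p\in(0,1)$ of staying at one location, and that the chain is irreducible with $K\ge3$. With one provider, the content of at least $K-1$ locations must be downloaded at every time, by Proposition 1. With two non-colluding providers, the expected download tends to the content of one location, by Theorem 2 and Corollary 1.

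## VI. Conclusion

We have determined which knowledge of an irreducible Markov chain allows perfectly private intermittent retrieval with vanishing overhead from two or more servers. For the three models of uncertain weights, the optimal cost is exactly the PIR cost. When the chain is anchored, decoy queries remove the overhead asymptotically, even in cases where concatenation cannot.

The converses concern zero leakage and do not exclude savings when a small leakage is accepted. We have not optimized the constants or exponents in Theorem 2(b). The exact cost for a general class with $1<|\Lambda(P)|<K$ remains open, as does the question of whether two servers always suffice for finite total overhead at an anchored matrix.

## Appendix A: Proof of Lemma 4

Let $\mathcal U$ be the set of irreducible stochastic matrices $R$ with $\gamma(R)>0$. It is open among the stochastic matrices and contains every anchored matrix. Write $n_a=\sum_bn_{ab}$ and $|n|=\sum_an_a$. We use two facts about count matrices $n$ with positive row sums and divergence $\mathbf e_s-\mathbf e_y$.

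First, Whittle's formula [12] states that the number of paths from $s$ to $y$ with counts $n$ is

$$\#_y(n)=\frac{\prod_an_a!}{\prod_{a,b}n_{ab}!}\;w_y(\langle n\rangle). \tag{14}$$

Here $w_y(R)$ is the sum, over spanning trees directed toward $y$, of the product of the entries of $R$ on the tree. It is positive for irreducible $R$. (The formula counts the orderings of the exits from each state in which the last exits from the states other than $y$ form such a tree.)

Second, if $\langle n\rangle$ lies in a fixed compact set of irreducible matrices, then there is $c>0$ such that

$$n_a\ge c|n|\quad\text{for all }a,\text{ once }|n|\text{ is large}. \tag{15}$$

Indeed, $\nu=(n_a/|n|)_a$ satisfies $\nu\langle n\rangle-\nu=O(1/|n|)$. If (15) failed, a limit point would give an irreducible matrix with a stationary distribution that has a zero entry.

*Construction of $\theta$.* Fix compact sets $\mathcal K_0,\mathcal K\subset\mathcal U$, with $\mathcal K_0$ in the interior of $\mathcal K$. Choose a Lipschitz function $\zeta\ge0$ on the stochastic matrices, with compact support in $\mathcal U$, such that $\zeta^{k+1}\gamma\le7/8$ with equality on $\mathcal K$. Let $\mathcal K'\subset\mathcal U$ be a compact neighborhood of its support. The constants below may depend on these choices, but not on $g$ or $n$.

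Put $\psi(n)=\zeta(\langle n\rangle)^{k+1}$, and $\psi(n)=0$ if $n$ has a zero row. Regard $\psi$ as a function on paths with $g-d$ steps, and set

$$\Theta=E\,\Phi_\psi.$$

This matrix is covariant of degree $g$, and it has identical rows on $\mathcal M$.

Let $E_{sa}[m]$ be the coefficient of $M^{[m]}$ in $E_{sa}$. For $|n|=g$ and $\operatorname{div}n=\mathbf e_s-\mathbf e_y$, the coefficient of $M^{[n]}$ in $\Theta_{sy}$ is

$$\sum_a\sum_{m\le n}E_{sa}[m]\;\psi(n-m)\;\#_y(n-m), \tag{16}$$

where the inner sum runs over the monomials of $E_{sa}$.

Call $n$ *active* if $\psi(n)>0$ or some $\psi(n-m)$ in (16) is positive. For large $g$, (15) shows that an active $n$ has all row sums of order $g$. Consequently, $\langle n-m\rangle=\langle n\rangle+O(1/g)$ throughout (16), and $\langle n\rangle\in\mathcal K'$. In particular, $\#_y(n)>0$.

On a path from $s$ to $y$ with active counts $n$, define $\theta$ as (16) divided by $\#_y(n)$. Put $\theta=0$ on all other paths. Since (16) vanishes for inactive $n$, we have $\Phi_\theta=\Theta$ exactly.

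*Bounds on $\theta$.* Let $n$ be active and $R=\langle n\rangle$. Write $(x)_j$ for the falling factorial. For $m\le n$ in (16), formula (14) gives

$$\frac{\#_y(n-m)}{\#_y(n)}=\frac{\prod_{a,b}(n_{ab})_{m_{ab}}}{\prod_a(n_a)_{m_a}}\cdot\frac{w_y(\langle n-m\rangle)}{w_y(R)}=R^{[m]}+O(1/g).$$

If $|m|=d$ and $m\not\le n$, then $R^{[m]}=O(1/g)$, so the missing terms can be restored within the same error. The Lipschitz property gives

$$\psi(n-m)=\zeta(R)^{k+1}+O\big(\zeta(R)^k/g+g^{-k-1}\big).$$

By Lemma 3, $\sum_{a,m}E_{sa}[m]R^{[m]}=\gamma(R)$. Therefore

$$\theta=\zeta(R)^{k+1}\gamma(R)+O\big(\zeta(R)^k/g+g^{-k-1}\big). \tag{17}$$

The function $\gamma$ is bounded away from zero on $\mathcal K'$. For a sufficiently large constant $c'$, the first term of (17) dominates whenever $\zeta(R)\ge c'/g$, and then $\theta\ge0$. Otherwise $|\theta|=O(g^{-k-1})$. Hence $\theta\ge-g^{-k}$ for large $g$. Equation (17) also gives $\theta\le1$, and $\theta\ge3/4$ when $\langle n\rangle\in\mathcal K$.

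*The set $\mathcal F$.* Let $\mathcal F$ consist of the paths on which a tour is completed at some time $u\in[g-\sqrt g,g]$ with $\langle n(x_0,\dots,x_u)\rangle\in\mathcal K_0$. By the tour example of Section III, its probability does not depend on the starting state, for any transition matrix.

By (15), the remaining $g-u$ steps change the normalized counts by $O(g^{-1/2})$. For large $g$, every path in $\mathcal F$ therefore has $\langle n\rangle\in\mathcal K$, and so $\theta\ge3/4$.

If $P$ is in the interior of $\mathcal K_0$, then $\mathbb P(\mathcal F)\to1$. Indeed, the normalized counts converge to $P$ almost surely. Moreover, the expected time to finish the current tour is bounded uniformly over the past. By Markov's inequality, a tour is completed in the window with probability $1-O(g^{-1/2})$.

*Exhaustion.* Choose compact sets $\mathcal K_1,\mathcal K_2,\dots$ with union $\mathcal U$, each in the interior of the next. For each $g$, use the construction above with the pair $(\mathcal K_{j(g)},\mathcal K_{j(g)+1})$, where $j(g)\to\infty$ slowly enough that the stated bounds on $\theta$ hold. This gives properties 1 and 2. A fixed anchored $P$ has a fixed compact neighborhood contained in $\mathcal K_{j(g)}$ for all large $g$, which gives property 3. ∎

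## Appendix B: Proof of Proposition 1

Fix $s\ne1$, and let $\phi(x)\ge0$ be the probability that $s\notin U$ given the requests $x$. It vanishes on paths that end at $s$.

Choose positive matrices $P_\epsilon\in\mathcal M_p$ whose entries $(a,s)$ and $(s,a)$ equal $\epsilon$ for all $a\ne s$, and whose other entries tend to positive limits as $\epsilon\to0$. This is possible because $K\ge3$. The probability of a path has exact order $\epsilon^j$, where $j$ is its number of crossings between $\{s\}$ and the other states.

On the support of $\phi$, this number is odd for paths starting at $s$ and even for all other paths. Thus $\mathbb P\{s\notin U\mid X^{(0)}=a\}$ is either zero or of exact order $\epsilon^j$, with $j$ odd for $a=s$ and even for $a\ne s$. These probabilities are equal for all $a$ and $\epsilon$, so they all vanish. Since $P_\epsilon$ is positive, $\phi\equiv0$. Hence $s\in U$ almost surely under every $P$.

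A concatenation costs $\mathbb E[C(N,|U|)]\ge C(N,K-1)$. For a single server, let $U$ be the set of messages decodable from the answer. It is a function of the query, and the answer has at least $|U|L$ bits. ∎

## Appendix C: Proof of Proposition 2

Let $\omega=((a_j,b_j))_{j\le m}$ be the samples, and let $R^{[\omega]}=\prod_jR_{a_jb_j}$. Fix a value of one server's view, and let $\Phi_\omega$ be its path matrix given $\omega$. Privacy says that $\sum_\omega R^{[\omega]}\Phi_\omega(R)\mathbf 1$ is a multiple of $\mathbf 1$ for $R\in\mathcal M$.

If $P=\langle B\rangle$, then $P_h=\langle D_hBD_h\rangle$. As in Section III-B, the privacy identity therefore extends to $R=P_h$. By (6),

$$\sum_\omega P^{[\omega]}\chi(\omega)\,\Phi_\omega(P)\,h\ \text{ is a multiple of }h,\qquad\text{where }\ \chi(\omega)=\prod_j\frac{h_{b_j}}{\mu\,h_{a_j}}.$$

Since $\pi h=0$, the variable $\chi(\omega)h_{X^{(t)}}$ has conditional mean zero given each server's view. Moreover, $\chi$ is independent of $X^{(t)}$, has mean $1$, and satisfies $|\chi|\le(|\mu|\min_a|h_a|)^{-m}$. Lemma 2, applied to $Z=(|\mu|\min_a|h_a|)^m\chi(\omega)h_{X^{(t)}}$, gives the bound. ∎
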